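# A Structure Theorem for Active Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the concept classes that can be tested from few labels, under every distribution, in the active model. Under each distribution, such a class is approximately contained in a disjoint union of small classes. The proof needs only a non-tolerant tester, which may be adaptive and may know the distribution.

It follows that testing implies tolerant testing for every class, in the bi-criteria sense. For example, if a class of VC-dimension $d$ is testable with $\mathrm{poly}(\log d,1/\epsilon)$ labels, then the error of its best hypothesis can be estimated with $\mathrm{poly}(\log d,1/\epsilon)$ non-adaptive labels, with a quasi-polynomial relaxation in the dimension. The estimate is the error of an actual agnostic learner.

We also show that a relaxation is unavoidable, and that no fixed polynomial one suffices for all classes. Finally, a number of labels independent of $d$ suffices, with a polynomial relaxation, exactly when the dual VC-dimension is $O(\log d)$.

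## 1 Introduction

A learner with plenty of unlabeled data and a small labeling budget would like to know whether a hypothesis class $\mathcal C$ is worth training before paying for the labels. Balcan, Blais, Blum and Yang (2012) formalized the realizable version of this question as *active testing*. They showed that unions of $d$ intervals can be tested, under any distribution, with a number of labels independent of $d$. Blum and Hu (2018) solved the agnostic version for the same class, estimating the error of the best union of $d$ intervals from $\mathrm{poly}(1/\epsilon)$ labels. These results raise two questions about arbitrary classes.

**Which classes are testable:** Blum and Hu cut the line into many pieces, on most of which a union of intervals is simple, and examine a few random pieces. Is this one technique among many, or is it the reason that testing can be cheaper than learning? We show that it is the reason. Every testable class can be cut up in this way.

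**The price of tolerance:** In learning, a class that is learnable in the realizable case is also learnable in the agnostic case. In active testing, tolerant algorithms have had to be designed one class at a time. We give a general conversion from testers to tolerant testers, which also removes adaptivity.

Our guarantees are bi-criteria, in the tradition of Kearns and Ron (2000): completeness refers to $\mathcal C$, while soundness refers to a class of larger dimension. In practical terms, we estimate an error rate that is essentially as good as the best in $\mathcal C$ and that is attained by training on a larger sample. Theorem 12 shows that no general conversion exists without such a relaxation. Our results concern labels and samples rather than running time, and the polynomials involved are large.

## 2 Our Results

Our main theorem (Theorem 5) shows that a testable class is *decomposable*. Under each distribution, the domain splits into $2^A$ cells, each with a list of $2^B$ functions, so that every concept is approximated by choosing one function per cell. Here $A$ and $B$ are polynomial in the testers' label complexity and in the logarithm of the dimension.

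Theorem 9 deduces that four properties are equivalent, up to polynomial changes in the number of labels and the logarithm of the dimension. They are adaptive non-tolerant testability, decomposability, agnostic local learnability, and non-adaptive distance approximation under unknown distributions.

When the number of labels must be independent of the dimension, the answer is a classical parameter, the dual VC-dimension (Theorem 10). We also give a general lower bound through communication complexity (Theorem 4 and Corollary 11). Theorem 12 exhibits a class that is testable with $O(1/\epsilon^2)$ labels, but for which unrelaxed distance approximation needs $\Omega(d)$ labels.

The main proof is phrased as a game in which Alice holds a point $x$, Bob holds a concept $h$, and they want to find $h(x)$. A decomposition is a protocol with one message from Alice, naming her cell, and one reply from Bob, naming a function on it. Section 4 uses electrical networks to turn a tester into a protocol with many rounds. This shows that the matrix $h(x)$ is close to one of low rank. Section 5 uses the rank bound, and the tester once more, to reduce the number of rounds to two.

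## 3 Preliminaries and Related Work

### 3.1 Testers, Approximators and Local Learners

Let $\mathcal C\subseteq\{0,1\}^X$. We write $\mathrm{dist}_D(f,g)=\Pr_{x\sim D}[f(x)\ne g(x)]$, and $\mathrm{dist}_D(f,\mathcal C)$ for the infimum over $g\in\mathcal C$. Distributions have finite support, and no bound depends on the size of that support. Throughout, $\epsilon\le 1/8$ and $q,M\ge2$, and $C$ denotes a large absolute constant.

A **$(q,M,\epsilon)$-tester** for $\mathcal C$ provides, for each $D$, a class $\mathcal H_D$ of VC-dimension at most $M$ and an algorithm making at most $q$ adaptive queries in the support of $D$. With probability at least $2/3$, the algorithm accepts if $f\in\mathcal C$ and rejects if $\mathrm{dist}_D(f,\mathcal H_D)>\epsilon$. An ordinary active tester for arbitrary distributions qualifies, with $\mathcal H_D=\mathcal C$, whatever the size of its unlabeled pool.

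A **$(q,M,\epsilon)$-approximator** does not know $D$. It draws at most $M$ unlabeled examples and queries at most $q$ of them non-adaptively. For every $f$, with probability at least $2/3$ its output $\hat\alpha$ satisfies
$$\mathrm{dist}_D(f,\mathcal H_D)-\epsilon\le\hat\alpha\le \mathrm{dist}_D(f,\mathcal C)+\epsilon,\tag{1}$$
where $\mathcal H_D$ has VC-dimension at most $M$ and does not depend on $f$.

A **$(q,M,\epsilon)$-local learner** receives at most $M$ unlabeled training points and a test point, drawn independently from an unknown $D$. It queries at most $q$ training labels non-adaptively and predicts the test label. For every $f$, it errs with probability at most $\mathrm{dist}_D(f,\mathcal C)+\epsilon$. This is an improper version of the notion of Backurs, Blum and Gupta (2020), who studied Lipschitz functions.

Balcan et al. characterize testing under a fixed distribution by a *testing dimension*, a minimax quantity defined through indistinguishable distributions over functions. It does not describe the structure of a class or address tolerance. Under the uniform distribution, testing does not imply tolerant testing (Fischer and Fortnow, 2006). For dense graphs it does (Fischer and Newman, 2007; Carenini and Seth, 2026). Vadhan (2017) and Kothari and Livni (2018) derive learners from algorithms that distinguish labeled data from noise, within the realizable and the agnostic setting respectively. We know of no earlier general passage from the realizable to the agnostic setting for active testing.

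### 3.2 Disjoint Unions of Small Classes

An **$(A,B)$-union** is specified by a partition of $X$ into at most $2^A$ cells and a list of at most $2^B$ functions on each cell. It consists of all functions that agree on every cell with a member of that cell's list. We call $\mathcal C$ **$(A,B,\epsilon)$-decomposable** if, for every $D$, some $(A,B)$-union $\mathcal U$ satisfies $\mathrm{dist}_D(h,\mathcal U)\le\epsilon$ for all $h\in\mathcal C$.

Balcan et al., and Blum and Hu in the tolerant case, showed that disjoint unions of testable classes are testable. Our main theorem is a converse.

We use Haussler's (1995) theorem that a class of VC-dimension $d$ has an $\epsilon$-cover of size $(C/\epsilon)^d$ under any distribution.

**Lemma 1.** *Let $\mathcal C$ have VC-dimension at most $d$, where $d\ge1$, and let $B\ge1$. Suppose that for every $D$ and every distribution $\pi$ on $\mathcal C$, some $(A,B)$-union $\mathcal U$ has $\mathbb E_{h\sim\pi}\mathrm{dist}_D(h,\mathcal U)\le3\epsilon$. Then $\mathcal C$ is $(A+O(\log(d/\epsilon)),B,6\epsilon)$-decomposable.*

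*Proof.* Fix $D$ and an $\epsilon$-cover of $\mathcal C$. By the minimax theorem, some random union has expected distance at most $3\epsilon$ from each concept. By Hoeffding's inequality, there are $J=O(d/\epsilon^3)$ unions whose average distance from each member of the cover is at most $4\epsilon$.

Give each point of mass above $1/J$ its own cell, with both constant functions. Assign each other point independently to one of the $J$ unions, and place it in a cell indexed by that union and its cell there. For a fixed member of the cover, the resulting error is at most a sum of independent terms in $[0,D(x)]$, with total mean at most $4\epsilon$ and $\sum D(x)^2\le1/J$. It exceeds $5\epsilon$ with probability at most $e^{-2\epsilon^2J}$. A union bound over the cover completes the proof. ∎

### 3.3 Probes

We use a tester only to distinguish concepts from coin flips. Fix a $(q,M,\epsilon)$-tester with $q\ge4/\epsilon$, a distribution $\mu$ on $X$, and $p\in[2\epsilon,1-2\epsilon]$. Put
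$$N=\lceil C(M+q)/\epsilon^3\rceil,\qquad K=(2N)^q,\qquad p_1=p,\qquad p_0=1-p.$$

A *path* is a sequence $\xi=(z_1,v_1,\dots,z_q,v_q)$ of queries and answers. Let $Q(\xi)=\prod_i\mu(z_i)p_{v_i}$. The *$i$-line* $[\xi]_i$ is the set of paths that agree with $\xi$ except possibly in $z_i$. In a *null run* of an algorithm, every query is answered by a fresh Bernoulli($p$) bit.

**Lemma 2.** *The VC-dimension of $\mathcal C$ is less than $N$. Moreover, there is a $q$-query algorithm, the probe for $(\mu,p)$, that rejects each $h\in\mathcal C$ with probability at most $1/3$ and rejects in a null run with probability at least $0.65$. The law $P$ of its path in a null run satisfies*
$$P\le KQ,\qquad P(z_t=x)\le2q\,\mu(x)\quad\text{for all }t,x.\tag{2}$$

*Proof.* Consider the uniform distribution $D$ on $n\ge N/2$ distinct points. By Sauer's lemma and Hoeffding's inequality, a Bernoulli($p$) labeling is $\epsilon$-close to $\mathcal H_D$ with probability at most $(en/M)^Me^{-2\epsilon^2n}\le0.01$. The tester therefore rejects it with probability at least $0.66$. In particular, $\mathcal C$ does not shatter these points.

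Draw $x_1,\dots,x_{2N}$ independently from $\mu$. For each set $Y$ of $N$ indices, define a test $T_Y$ as follows. If $Y$ holds at least $N/2$ distinct points, run the tester on the uniform distribution over them. Otherwise $Y$ holds at least $N/4$ disjoint pairs of equal points. In that case, query $\lfloor q/2\rfloor$ pairs and reject if some pair disagrees, which in a null run has probability at least $1-(1-2\epsilon)^{1/\epsilon}>0.65$. Pad $T_Y$ so that it queries exactly $q$ distinct indices in $Y$.

For any probability weights on the indices, the $N$ lightest indices each have weight at most $1/N$. By the minimax theorem, some mixture of the tests $T_Y$ queries each index with probability at most $q/N$ in a null run. The probe draws the pool and runs this mixture. Summing over the $2N$ indices gives the second bound in (2). Summing over the at most $(2N)^q$ sequences of distinct indices gives the first. ∎

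For a concept $h$, define
$$\omega_i=\frac{\mathbf 1[h(z_i)=v_i]}{p_{v_i}}\le q,\qquad F_t=\omega_1\cdots\omega_t .$$
Multiplying the null law by $F_t$ gives the law of a run whose first $t$ answers come from $h$.

## 4 The Refinement Lemma

A probe chooses its own queries, whereas Alice needs information about a given point. She can plant her point in a null path, but the earlier answers on that path are exponentially unlikely to agree with $h$. We repair them by a random walk. As in Sinclair and Jerrum (1989), letting the walk backtrack keeps errors from compounding.

**Lemma 3 (Refinement Lemma).** *In the setting of Lemma 2, there is a protocol in which the players exchange $q^{O(1)}$ bits and Alice announces $q^{O(1)}$ points, each drawn from a law bounded by $11K\mu$. For every $h\in\mathcal C$ and for $x\sim\mu$, its transcript $\tau$ satisfies*
$$\mathbb E\,\big|\mathbb E[h(x)\mid\tau]-p\big|\ge\eta:=\frac1{600q^5}.$$

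*Proof.* Let $R(\xi)=P(\xi,\text{reject})+0.1\,Q(\xi)$, so that $0.1Q\le R\le1.1KQ$. Fix $h$ and put $m_i=RF_i$. Each $m_i$ has total mass at most $1.1$. The mass of $m_0$ is at least $0.75$, and that of $m_q$ is at most $0.44$.

*The networks.* Let $\Lambda=10q$. For $0\le t\le q$, the network $\mathcal N_t$ has a source, a sink, and a vertex for each $i$-line $\ell$ with $1\le i\le t$ and $w(\ell):=m_{i-1}(\ell)>0$. Write $[\xi]_0$ for the source. The edges are as follows, omitting those of conductance zero.

1. For $0\le i<t$, each path $\xi$ joins $[\xi]_i$ to $[\xi]_{i+1}$ with conductance $\Lambda m_i(\xi)$.
2. Each path $\xi$ joins $[\xi]_t$ to the sink with conductance $m_t(\xi)$. This is an *exit edge*.
3. Each line $\ell$ is joined to the sink with conductance $w(\ell)/(2\Lambda)$. This is a *leak*.

The energy of a function on the vertices is the sum, over edges, of the conductance times the squared difference. Let $g_t$ minimize the energy subject to being $1$ at the source and $0$ at the sink, and let $E_t$ be the minimum. Then $E_0\ge0.75$. Taking the value $1$ on all lines gives $E_q\le0.44+0.055<0.5$. Hence some $t$ has $E_{t-1}-E_t\ge1/(4q)$.

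*What the drop implies.* For this $t$, write $g=g_t$ and $\chi(\xi)=g_{t-1}([\xi]_{t-1})$. Both take values in $[0,1]$. Define
$$\Delta=\sum_\xi (m_t-m_{t-1})(\xi)\,\chi(\xi)\,\big(2g([\xi]_t)-\chi(\xi)\big).$$
Let $E'(g)$ be the energy of $g$ on the non-exit edges of $\mathcal N_{t-1}$, and let $y=g([\xi]_t)-g([\xi]_{t-1})$. Using $g^2\ge\chi(2g-\chi)$ and then $\Lambda y^2+2\chi y\ge-1/\Lambda$, we get
$$\begin{aligned}
E_t&\ge E'(g)+\Lambda\sum m_{t-1}y^2+\sum m_{t-1}\chi\big(2g([\xi]_t)-\chi\big)+\Delta\\
&\ge \Big[E'(g)+\sum m_{t-1}\chi\big(2g([\xi]_{t-1})-\chi\big)\Big]-\frac{1.1}{\Lambda}+\Delta .
\end{aligned}$$
The bracket is the energy of $\mathcal N_{t-1}$ with its exit terms replaced by their tangents at $g_{t-1}$. It is convex and has zero gradient at $g_{t-1}$, so it is at least $E_{t-1}$. Therefore $|\Delta|\ge0.14/q$.

*The protocol.* Alice announces a uniformly random $t\in[q]$. She continues with probability $R(z_t=x)/(3q\mu(x))$, which is at most $1$ by (2), and otherwise stops. She then draws $\xi$ from $R$ conditioned on $z_t=x$, and announces all of it except $z_t$.

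The players now walk on $\mathcal N_{t-1}$. They leave the source along the edge $\xi$ and stop on reaching the source or the sink. At an $i$-line, Alice draws a path from $R$ conditioned on that line and announces its point $z_i$. Bob returns $h(z_i)$. Alice then announces one of the following moves:

- down along this path, with probability $1/(2q)$;
- up along it, with probability $\omega_i/(2q)$, divided by $\Lambda$ if the edge is an exit edge;
- through the leak, with probability $1/(4q\Lambda^2)$;
- no move, with the remaining probability.

Since $F_{i-1}$ is constant on an $i$-line $\ell$, each edge at $\ell$ is taken with probability equal to its conductance divided by $2q\Lambda w(\ell)$. The walk never changes $z_t=x$. Every announced point has conditional law at most $11K\mu$, by the two bounds on $R$.

If the walk leaves through an exit edge $\xi$, the players run a second walk from $[\xi]_{t-1}$. Let $Y$ indicate that this walk reaches the source before the sink.

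*The bias.* We use two standard facts about reversible walks (see Lyons and Peres, 2016, Chapter 2). The energy minimizer at a vertex is the probability of reaching the source before the sink, so $\mathbb E[Y\mid\xi]=\chi(\xi)$. By time reversal, an excursion from the source exits through $\xi$ with probability $m_{t-1}(\xi)\chi(\xi)$ divided by the total conductance at the source.

Including Alice's decision to continue, the probability of exiting through $\xi$, given $t$, is thus $m_{t-1}(\xi)\chi(\xi)/(3q\Lambda')$. Here $\Lambda'=1$ if $t=1$, and $\Lambda'=\Lambda$ otherwise. On this event set
$$Z=\frac{2v_t-1}{p_{v_t}}\big(2g_t([\xi]_t)-Y\big),$$
and set $Z=0$ if there is no exit. For fixed $h$, the value $Z$ is determined by the transcript, and $|Z|\le2q$. Since $\omega_t-1=(2v_t-1)(h(z_t)-p)/p_{v_t}$, the index $t$ found above satisfies
$$\big|\mathbb E[Z\,(h(x)-p)\mid t]\big|=\frac{|\Delta|}{3q\Lambda'}\ge\frac{0.14}{30q^3}.$$

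Each step leaks with probability $1/(400q^3)$. We may therefore cut both walks off after $O(q^3\log q)$ steps, setting $Z=0$ when this happens, and retain a lower bound of $1/(300q^3)$. The right $t$ is chosen with probability $1/q$, and dividing by the bound $2q$ on $|Z|$ gives the lemma. ∎

**Theorem 4.** *Suppose $\mathcal C$ has a $(q,M,\epsilon)$-tester with $q\ge4/\epsilon$. For every $D$ there is a public-coin protocol with $q^{O(1)}\log M$ bits that, for each $h\in\mathcal C$, computes $h(x)$ with error at most $5\epsilon$ over $x\sim D$.*

*Proof.* We proceed in stages. Let $\mu$ be the law of $x$ given the transcript so far. Both players know $\mu$, because in a protocol it does not depend on Bob's input.

Bob announces the multiple $p$ of $\eta$ nearest to $\mathbb E_\mu h$. If $p\notin[2\epsilon,1-2\epsilon]$, the players output the bit nearest to $p$, with conditional error at most $3\epsilon$. Otherwise they run the protocol of Lemma 3.

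For fixed $h$, the values $\mathbb E_\mu h$ form a martingale in $[0,1]$. Each run of Lemma 3 contributes conditional variance at least $\eta^2/4$. The expected number of runs is therefore at most $\eta^{-2}$, and stopping after $\lceil\eta^{-2}/\epsilon\rceil$ runs adds error at most $\epsilon$.

Alice transmits each announced point by rejection sampling from a public sequence of draws from the current $\mu$. The index she sends has mean $11K$. Allowing $O(\log(qK))$ bits per index adds error at most $\epsilon$ in total. ∎

## 5 Decomposing a Testable Class

**Theorem 5 (main theorem).** *There is an absolute constant $c>0$ with the following property. Suppose $\mathcal C$ has a $(q,M,\epsilon)$-tester with $q\ge4/\epsilon$, and a $(q',M',cq^{-30})$-tester. Then $\mathcal C$ is $(A,B,6\epsilon)$-decomposable with*
$$A,B\le\big(qq'\log(MM')\big)^{O(1)}.$$

The proof needs two lemmas. The first says that a probe can succeed only if a single message, from one player or the other, changes the geometry of the problem. The second lets Alice describe that geometry briefly.

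### 5.1 The Stability Lemma

Fix distributions $\mu$ on points and $\pi$ on $\mathcal C$. For each concept $h$, fix a Boolean function $\bar h$, thought of as an approximation to $h$. For $v\in\{0,1\}$, let $\phi^v_x\in L_2(\pi)$ be the function $h\mapsto\mathbf 1[\bar h(x)=v]$. Let $\Phi^v:L_2(\mu)\to L_2(\pi)$ be the integral operator with this kernel, and put
$$\rho^v(\mu,\pi)=\Phi^v\Phi^{v*}=\mathbb E_{x\sim\mu}\,\phi_x^v\otimes\phi_x^v,\qquad \Gamma^v(\mu,\pi)=\Phi^{v*}\Phi^v .$$
These operators have the same nonzero eigenvalues, and trace at most $1$. The first is affine in $\mu$ and the second is affine in $\pi$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms.

Let $P$ be the null law of the probe for $(\mu,p)$. Define the *instability* $\kappa=\kappa_1+\kappa_2+\kappa_3$ by
$$\begin{aligned}
\kappa_1&=\Pr_{x,h}[\bar h(x)\ne h(x)]+\mathbb E_x|\mathbb E_h\bar h(x)-p|+\mathbb E_h|\mathbb E_x\bar h(x)-p|,\\
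\kappa_2&=\sum_v\sup_y\ \mathbb E_y\big\|\Gamma^v(\mu,\pi_y)^{1/2}-\Gamma^v(\mu,\pi)^{1/2}\big\|_2^2,\\
\kappa_3&=\sum_v\sum_{s=1}^q\mathbb E_{\xi\sim P}\big\|\rho^v(\mu_{[\xi]_s},\pi)-\rho^v(\mu,\pi)\big\|_1 .
\end{aligned}$$
Here $y$ ranges over randomized $(q+1)$-bit messages computed from $h$, and $\pi_y$ is the posterior given $y$. The distribution $\mu_{[\xi]_s}$ is the conditional law under $P$ of $z_s$ given its line.

**Lemma 6 (Stability Lemma).** *For an absolute constant $c_0\in(0,1)$, we always have $\kappa\ge c_0q^{-8}$.*

The proof follows the probe through a sequence of near-isometries, an idea from the quantum communication lower bound of Jain, Radhakrishnan and Sen (2003). Because the probe chooses its own points, we also need a coupling that prevents errors from doubling with each query.

*Proof.* Assume $\kappa\le1$. Expectations are over a null run and an independent $h\sim\pi$, and $x$ denotes a further independent draw from $\mu$. We construct weights $W_t(\xi_{\le t},h)$ with $W_0=1$,
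$$0\le W_t\le\omega_tW_{t-1},\qquad \lambda_t:=\mathbb E_hW_t\le1,$$
and show that $\mathbb EW_q$ is close to $1$.

*Construction.* Given $W_t$, let $\pi_t=W_t\pi/\lambda_t$ whenever $\lambda_t>0$. Fix the probe's coins and consider the following message. Run the probe on $h$ for $t$ steps, and send its answers with probability $W_t/F_t$; otherwise send $\bot$. The posterior given the answers is $\pi_t$. Averaged over the coins, a prefix is sent with probability $P(\xi_{\le t})\lambda_t$.

Let $V$ and $V_t$ be the partial isometries in the polar decompositions of $\Phi^v$ for $(\mu,\pi)$ and $(\mu,\pi_t)$. Then $U^v_t=V_tV^*$ is a contraction from $L_2(\pi)$ to $L_2(\pi_t)$, and $U_t^v\Phi^v=V_t\Gamma^v(\mu,\pi)^{1/2}$. Take $U_0^v=I$. Set $\psi^v_t(x)=U_t^v\phi_x^v$, extended by zero where $W_t=0$. The definition of $\kappa_2$ gives
$$\mathbb E\big[W_t(\psi_t^v(x)-\phi^v_x)^2\big]\le\kappa.\tag{3}$$

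The weights are defined recursively by
$$W_t=W_{t-1}\cdot\frac{\min\{\mathbf 1[h(z_t)=v_t],\ \psi_{t-1}^{v_t}(z_t)^2\}}{\max\{p_{v_t},\ \|\phi_{z_t}^{v_t}\|^2\}}.$$
Clearly $W_t\le\omega_tW_{t-1}$. Since $U_{t-1}^{v_t}$ is a contraction, $\lambda_t\le\lambda_{t-1}$.

*Two estimates.* If a linear map $T$ on $L_2(\pi)$ depends only on $[\xi]_s$ and has $\|T\|^2\le b$, the definition of $\kappa_3$ gives
$$\mathbb E\|T\phi^v_{z_s}\|^2\le\mathbb E\|T\phi_x^v\|^2+b\kappa.\tag{4}$$
For $t<s$, apply this to $T=\sqrt{W_t}\,(U^v_t-U^v_{t-1})$, which has $\|T\|^2\le4q$. Together with (3) and $W_t\le qW_{t-1}$, it yields
$$\mathbb E\big[W_t(\psi_t^v(z_s)-\psi^v_{t-1}(z_s))^2\big]\le8q\kappa.\tag{5}$$

Next let $G\in[0,1]$ be any function of $[\xi]_t$ and $h$. For each $v$, apply (4) with $s=t$ to $T=\mathbf 1[v_t=v]\sqrt{W_{t-1}G/p_v}\;U^v_{t-1}$, which has $\|T\|^2\le q$. This gives
$$\mathbb E[W_tG]\le\mathbb E\big[W_{t-1}G\,\psi_{t-1}^{v_t}(x)^2/p_{v_t}\big]+2q\kappa .$$
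Now use $\psi^2\le\phi+2|\psi-\phi|+(\psi-\phi)^2$, together with (3) and Cauchy–Schwarz. Also use $\mathbb E_x\phi_x^v/p_v\le1+q|\mathbb E_x\bar h(x)-p|$ and $\mathbb E[W_{t-1}\mid h]\le1$. We obtain
$$\mathbb E[W_tG]\le\mathbb E[W_{t-1}G]+9q\sqrt\kappa.\tag{6}$$

*Little mass is lost.* Fix $s$ and $v$, and for $t<s$ put
$$G^v_t=\min\{1,\ |\psi_t^v(z_s)-\mathbf 1[h(z_s)=v]|\}.$$
By (2), $\mathbb EG^v_0\le2q\kappa$. For $1\le t<s$, the function $G_{t-1}^v$ does not depend on $z_t$. So (5) and (6) give
$$\mathbb E[W_tG^v_t]\le\mathbb E[W_{t-1}G^v_{t-1}]+O(q\sqrt\kappa).$$
Hence $\mathbb E[W_{s-1}G^v_{s-1}]=O(q^2\sqrt\kappa)$.

Since $v_s$ is a fresh coin, $\mathbb E[W_{s-1}\omega_s]=\mathbb EW_{s-1}$. From the definition of $W_s$,
$$W_{s-1}\omega_s-W_s\le W_{s-1}\big(2q\,G^{v_s}_{s-1}+q^2|\mathbb E_h\bar h(z_s)-p|\big).$$
By (2) and $\lambda_{s-1}\le1$, the right side has expectation $O(q^3\sqrt\kappa)$. Summing over $s$ gives $\mathbb E\lambda_q\ge1-O(q^4\sqrt\kappa)$.

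The probe therefore rejects $h\sim\pi$ with probability
$$\mathbb E[F_q\mathbf 1_{\rm reject}]\ge\mathbb E[\lambda_q\mathbf 1_{\rm reject}]\ge0.65-O(q^4\sqrt\kappa).$$
This probability is at most $1/3$, which proves the lemma. ∎

### 5.2 Sketching Quadratic Forms

The next lemma is the mistake bound for learning quantum states of Aaronson, Chen, Hazan, Kale and Nayak (2018). Using such a bound to build a one-way message goes back to Aaronson (2005).

**Lemma 7.** *Fix $n$ symmetric operators of norm at most $1$ on $\mathbb R^r$, and $\theta\in(0,1)$. Any vector $\phi$ of norm at most $1$ has a sketch of $O(\theta^{-2}\log(2r)\log(2n))$ bits that determines $\langle\phi,O\phi\rangle$ to within $\theta$ for each of these operators $O$.*

*Proof.* Add a coordinate to make $\phi$ a unit vector. Start with $H=0$ and write $\sigma=e^H/\mathrm{tr}\,e^H$. Whenever one of the operators or its negative, $O$, has $\langle\phi,O\phi\rangle>\mathrm{tr}(O\sigma)+\theta$, record its name and add $\theta O/2$ to $H$.

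By the Golden–Thompson inequality $\mathrm{tr}\,e^{H+H'}\le\mathrm{tr}(e^He^{H'})$, this raises $\ln\mathrm{tr}\,e^H$ by at most $\frac\theta2\mathrm{tr}(O\sigma)+\frac{\theta^2}4$. The nonnegative quantity $\ln\mathrm{tr}\,e^H-\langle\phi,H\phi\rangle$ starts at $\ln(r+1)$ and so drops by at least $\theta^2/4$ each time. The recorded names determine the final $\sigma$. ∎

### 5.3 Proof of Theorem 5

Fix $D$ and a distribution $\pi$ on $\mathcal C$. By Lemmas 1 and 2, it suffices to find a union at average distance at most $3\epsilon$ from $h\sim\pi$. Let $\gamma=c_0q^{-10}/50$, and choose $c$ so that $cq^{-30}=\gamma^3/5$.

Apply Theorem 4 to the second tester, increasing $q'$ if necessary, and fix the protocol's coins. Its output $\bar h(x)$ differs from $h(x)$ with probability at most $\gamma^3$ under $D\times\pi$. A deterministic protocol partitions its inputs into rectangles, so both matrices $\mathbf 1[\bar h(x)=v]$ have rank at most $r$, where $\log r\le(qq')^{O(1)}\log M'$. From now on, all probes come from the first tester.

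**Schemes.** A *scheme* consists of a randomized message $u$ that Alice computes from $x\sim D$, and a randomized reply $b$ that Bob computes from $u$ and $h\sim\pi$. A *step* extends a scheme in two parts. Alice appends at most $A_1$ bits computed from $(u,x)$. Bob then appends at most $q+1$ bits computed from $h$ and all messages so far. Alice never reads Bob's bits, so the result is again a scheme. Set
$$T=\lceil2\gamma^{-2}\ln(er)\rceil+1,\qquad B=(q+1)T\lceil\gamma^{-4}+1\rceil,$$
$$n=\lceil K/\gamma\rceil,\qquad \beta=\gamma^{-1}\ln(n+1),\qquad k=\lceil6\beta/\gamma\rceil,\qquad A_1=\lceil Ck^3\log(2r)(B+\log n)\rceil.$$
Our schemes will use at most $T\lceil\gamma^{-4}+1\rceil$ steps. Thus Bob sends at most $B$ bits, and all message lengths are within the bound of the theorem.

**Saturating the prediction.** Let $\hat p_{u,b}(x)=\mathbb E[\bar h(x)\mid x,u,b]$. Starting from the empty scheme, perform any sequence of at most $T$ steps that raises $\mathbb E\hat p^2$ by more than $\gamma^4$, for as long as one exists. After at most $\gamma^{-4}$ sequences we reach a scheme $(u_0,b_0)$, with prediction $\hat p_0$. By orthogonality of martingale increments, every extension of it by at most $T$ steps has $\mathbb E(\hat p-\hat p_0)^2\le\gamma^4$.

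We claim that
$$\Pr\big[\hat p_0\in[2\epsilon,1-2\epsilon]\big]\le\epsilon.\tag{7}$$
Given (7), rounding $\hat p_0$ predicts $h(x)$ with error at most $2\epsilon+\epsilon/2+\gamma^3\le3\epsilon$. Fix the scheme's coins so that this bound still holds. The values of $u_0$ then define cells, and the values of $b_0$ index a list of functions on each cell. This is the required union.

Suppose (7) fails. Then for some subinterval of $[2\epsilon,1-2\epsilon]$ of length at most $\gamma$, the event that $\hat p_0$ lies in it has probability at least $\gamma^2$. Let $p$ be a point of this interval, and let $\nu$ denote probability conditioned on the event.

The event depends only on $(x,u_0,b_0)$. Hence, under $\nu$ and in every extension $(u,b)$, the inputs are independent given the messages. Call their conditional laws $\mu_{u,b}$ and $\pi_{u,b}$. The latter is unaffected by the conditioning. For extensions by at most $T$ steps,
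$$\Pr_\nu[\bar h(x)\ne h(x)]\le\gamma,\qquad\mathbb E_\nu|\hat p_{u,b}(x)-p|\le2\gamma.\tag{8}$$

**Saturating the entropy.** Let $S(\rho)=-\mathrm{tr}\,\rho\ln\rho$. If $\sigma$ is a random positive semidefinite operator of trace at most $1$, with mean $\rho$, then
$$S(\rho)-\mathbb ES(\sigma)\ \ge\ \mathbb E\|\sigma^{1/2}-\rho^{1/2}\|_2^2\ \ge\ \tfrac14\,\mathbb E\|\sigma-\rho\|_1^2.\tag{9}$$
For the first inequality, expand in the two eigenbases and use $a\ln(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$. For the second, write $\sigma-\rho=\sigma^{1/2}(\sigma^{1/2}-\rho^{1/2})+(\sigma^{1/2}-\rho^{1/2})\rho^{1/2}$.

Consider the potential
$$\mathcal S=\mathbb E_\nu\sum_vS\big(\rho^v(\mu_{u,b},\pi_{u,b})\big)\in[0,\,2\ln(er)].$$
A message from Alice splits $\mu_{u,b}$ and leaves $\pi_{u,b}$ fixed, so (9) applies to $\rho^v$. A message from Bob splits $\pi_{u,b}$ and leaves $\mu_{u,b}$ fixed, so (9) applies to $\Gamma^v$, which has the same entropy. Neither kind of message increases $\mathcal S$.

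Within $T-1$ steps we therefore reach a scheme $(u,b)$ from which no step lowers $\mathcal S$ by more than $\gamma^2$. We will use it to contradict the Stability Lemma.

**A common pool for many replies.** Alice cannot use a probe tailored to Bob's reply, since she does not know that reply. We get around this with a form of dependent random choice (see Fox and Sudakov, 2011).

Draw $(u,x)$ from $\nu$, and draw $b_1,\dots,b_k$ independently from $\nu(b\mid u,x)$. Write $\mathbf b=(u,b_1,\dots,b_k)$. Let $\mu_{\mathbf b}$ be the law of $x$ given $\mathbf b$, and put $\pi_j=\pi_{u,b_j}$. All $k$ pairs $(\mu_{\mathbf b},\pi_j)$ share one probe, the one for $(\mu_{\mathbf b},p)$. We bound their instability, averaged over $\mathbf b$ and $j$.

For any $j$, we may regard $b_j$ as Bob's real reply and the other $b_i$ as a message of at most $kB$ bits that Alice samples herself. After this message, the conditional laws of the inputs are exactly $\mu_{\mathbf b}$ and $\pi_j$.

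*The term $\kappa_1$.* By (8), its first two parts average at most $\gamma$ and $2\gamma$. For the third, let Bob append the sign $y$ of $\mathbb E_{\mu_{\mathbf b}}\bar h-p$. That part then averages $\mathbb E_\nu[y(\hat p-p)]$, where $\hat p$ is the prediction after this step. This is at most $2\gamma$ by (8). So $\mathbb E\kappa_1\le5\gamma$.

*The term $\kappa_2$.* For each $v$, Bob can append any message allowed in the definition of $\kappa_2$. By (9) and saturation, $\mathbb E\kappa_2\le2\gamma^2$.

*The term $\kappa_3$.* Fix $v$ and $s$, and drop the superscript $v$. For each $\mathbf b$, each $s$-line $\ell$ and each $j$, choose a symmetric operator $O_{\ell,j}$ of norm at most $1$ attaining the trace norm in $\kappa_3$. Use zero for lines of probability zero. Define scores
$$a_{\ell,j}(x)=\langle\phi_x,O_{\ell,j}\phi_x\rangle_{L_2(\pi_j)}-\mathrm{tr}\big(O_{\ell,j}\,\rho(\mu_{\mathbf b},\pi_j)\big)\in[-2,2],\qquad a_\ell=\frac1k\sum_ja_{\ell,j}.$$
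The $(v,s)$ summand of $\kappa_3$, averaged over $j$, equals $\mathbb E_{\xi\sim P}\,a_{[\xi]_s}(z_s)$.

Under $Q$, the point $z_s$ is independent of its line. If we draw $n$ further lines from $Q$, the line $[\xi]_s$ strictly outscores all of them at $z_s$ with $Q$-probability at most $1/(n+1)$. Since $P\le KQ$, we can fix, for each $\mathbf b$, a list of $n$ lines for which this has $P$-probability at most $\gamma$. Add to the list one entry whose operators are all zero. Then (2) gives
$$\mathbb E_{\xi\sim P}\,a_{[\xi]_s}(z_s)\le2q\,\mathbb E_{x\sim\mu_{\mathbf b}}\max_{\ell\in\text{list}}a_\ell(x)+2\gamma.\tag{10}$$

Let $w_\ell\propto e^{\beta a_\ell(x)}$ be probability weights on the list. By the choice of $\beta$,
$$\max_\ell a_\ell\le\gamma+\frac1k\sum_j\sum_\ell w_\ell\,a_{\ell,j}.$$

Fix $j$, and again regard $b_j$ as Bob's reply. For each $i\ne j$, Alice also sends a sketch of $\phi_x\in L_2(\pi_i)$ from Lemma 7, with accuracy $1/k$. The sketch covers the listed operators $O_{\ell,i}$ for *every possible value of $b_j$*. There are at most $2^B(n+1)$ such operators, and the vectors $\phi_x$ span at most $r$ dimensions. So her whole message fits in $A_1$ bits and does not depend on $b_j$.

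From $\mathbf b$ and the sketches, each $a_\ell(x)$ is determined to within $3/k$, since the missing $j$th term contributes at most $2/k$. The weights $\hat w_\ell$ formed from these estimates are within a factor $e^{6\beta/k}\le e^\gamma$ of $w_\ell$. Hence $\sum_\ell|w_\ell-\hat w_\ell|\le2\gamma$.

The operator $\sum_\ell\hat w_\ell O_{\ell,j}$ has norm at most $1$ and is determined by the messages. Writing $\mu'$ for the law of $x$ given $\mathbf b$ and the sketches, we get
$$\mathbb E\sum_\ell\hat w_\ell\,a_{\ell,j}(x)\le\mathbb E\,\|\rho(\mu',\pi_j)-\rho(\mu_{\mathbf b},\pi_j)\|_1\le2\gamma,$$
by (9) and saturation. Therefore $\mathbb E\max_\ell a_\ell\le\gamma+4\gamma+2\gamma=7\gamma$. Summing (10) over $v$ and $s$ gives $\mathbb E\kappa_3\le2q(14q+2)\gamma$.

Altogether $\mathbb E\kappa\le40q^2\gamma<c_0q^{-8}$. Some pair $(\mu_{\mathbf b},\pi_j)$ thus violates Lemma 6. This proves (7) and the theorem. ∎

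## 6 Estimating the Error of the Best Hypothesis

### 6.1 The Equivalence

**Lemma 8.**
*(a) If $\mathcal C$ is $(A,B,\epsilon)$-decomposable with $B\ge1$, it has an $(O(B/\epsilon^2),O(2^AB/\epsilon^3),3\epsilon)$-local learner.*

*(b) If $\mathcal C$ has a $(q,M,\epsilon)$-local learner, it has an $(O(q/\epsilon^2),O(M/\epsilon^2),3\epsilon)$-approximator, which estimates that learner's expected error.*

*Proof.* (a) Let $m=\lceil CB/\epsilon^2\rceil$, and use $n=\lceil2^Am/\epsilon\rceil$ points, including the test point. Choose a decomposition for their empirical distribution $\hat D$, as a function of $\hat D$ alone. Sample $m$ indices with replacement from the test point's cell. If the test index is drawn, predict arbitrarily. Otherwise query the sample and predict with the best-fitting function in the cell's list.

By symmetry, we may treat the test index as uniform among the $n$ indices. It is then drawn with probability at most $2^Am/n\le\epsilon$. Choosing the best fit among $2^B$ functions has expected excess error at most $\epsilon$ on the cell. The total error is therefore at most
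$$\mathbb E\,\mathrm{dist}_{\hat D}(f,\mathcal C)+3\epsilon\le\mathrm{dist}_D(f,\mathcal C)+3\epsilon.$$

(b) Run $O(\epsilon^{-2})$ independent trials of the learner, querying each test point too. With probability at least $2/3$, the fraction of mistakes is within $\epsilon$ of the learner's expected error $e(f)$. This gives the upper bound in (1).

To construct $\mathcal H_D$, let $g_f(x)$ be the probability that the learner predicts $1$ at $x$, so that $e(f)=\mathbb E_D|f-g_f|$. For fixed training points and coins, the learner has at most $2^M$ possible hypotheses. These have Gaussian width at most $\sqrt{2M}$ in $L_2(D)$. By averaging, the same bound holds for the set of all $g_f$.

Sudakov's inequality states that a set of Gaussian width $w$ has an $\epsilon$-cover of size $e^{O(w^2/\epsilon^2)}$. Take such a cover inside the set of all $g_f$, round its members down to multiples of $\epsilon$, and let $\mathcal H_D$ consist of their superlevel sets. Then $\log|\mathcal H_D|=O(M/\epsilon^2)$. Choosing a uniformly random level shows that $\mathrm{dist}_D(f,\mathcal H_D)\le e(f)+2\epsilon$. ∎

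**Theorem 9.** *Let $(\mathcal C_L)_{L\ge2}$ be a family of classes. Call a quantity small if it is at most $(L/\epsilon)^{O(1)}$. The following statements, each quantified over all $L$ and $\epsilon$, are equivalent.*

1. *$\mathcal C_L$ has a $(q,M,\epsilon)$-tester with $q$ and $\log M$ small.*
2. *$\mathcal C_L$ is $(A,B,\epsilon)$-decomposable with $A$ and $B$ small.*
3. *$\mathcal C_L$ has a $(q,M,\epsilon)$-local learner with $q$ and $\log M$ small.*
4. *$\mathcal C_L$ has a $(q,M,\epsilon)$-approximator with $q$ and $\log M$ small.*

*Proof.* Theorem 5 gives $1\Rightarrow2$, because $q'$ and $\log M'$ remain small at accuracy $cq^{-30}$. Lemma 8 gives $2\Rightarrow3\Rightarrow4$. An approximator becomes a $(q,M,2\epsilon)$-tester by accepting when $\hat\alpha\le\epsilon$. ∎

Taking $L=\log d$ gives the example in the abstract.

### 6.2 Label Complexity Independent of the Dimension

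The *dual VC-dimension* $d^*$ is the largest number of concepts whose values, as the point varies, take every possible pattern.

**Theorem 10.** *Let $\mathcal C$ have VC-dimension $d\ge2$.*

*(a) If $\mathcal C$ has a $(q,M,1/8)$-tester, then $d^*=O(2^qq\log(qM))$.*

*(b) For every $\epsilon$, the class $\mathcal C$ has an $(O(\epsilon^{-4}),\,d\,\epsilon^{-O(d^*)},\,\epsilon)$-approximator.*

*Consequently, a family has testers with $O_\epsilon(1)$ labels and $M=d^{O_\epsilon(1)}$ if and only if $d^*=O(\log d)$. The same holds for approximators.*

*Proof.* (a) We follow the lower bound of Balcan et al. for dictator functions. Take $d^*$ concepts realizing all patterns. With $N$ as in Section 3.3, choose $N$ points with independent uniform patterns.

Suppose $d^*\ge C2^qq\log N$. A Chernoff bound and a union bound give a choice of points on which every labeling of every $q$ points is realized by at least a $0.9\cdot2^{-q}$ fraction of the concepts. In particular, the points are distinct. The tester rejects random labels on them with probability at least $0.66$. It therefore rejects a random one of these concepts with probability at least $0.9\cdot0.66>1/3$, a contradiction.

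(b) For any $\pi$, Haussler's theorem applied to the dual class covers $X$ by $(C/\epsilon)^{d^*}$ balls of radius $\epsilon$ in the pseudometric $\Pr_{h\sim\pi}[h(x)\ne h(x')]$. Assign each point to one ball containing it, and give each resulting cell the two constant functions. Now apply Lemmas 1 and 8. ∎

### 6.3 Lower Bound Results

Theorem 4 turns communication lower bounds under product distributions into testing lower bounds. It differs from the reduction of Blais, Brody and Matulef (2012), in which the two players jointly hold the function being tested.

**Corollary 11.** *There is a constant $\epsilon_0>0$ such that, for any class containing the monotone conjunctions on $\{0,1\}^n$, a $(q,M,\epsilon_0)$-tester with $M\le2^{n^{0.49}}$ needs $q=n^{\Omega(1)}$.*

*Proof.* Evaluating a monotone conjunction at a point is the set disjointness problem. Under a suitable product distribution, disjointness needs $\Omega(\sqrt n)$ bits at a sufficiently small constant error (Babai, Frankl and Simon, 1986). Apply Theorem 4. ∎

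This covers decision lists, DNF formulas and halfspaces at once. Chen and Xie (2016) and Chen and Patel (2022) give sharper exponents for conjunctions and halfspaces when no relaxation is allowed.

Finally, we show that tolerance does require a relaxation. Fix $k\ge3$, and let $\mathcal P$ be the class of product sets $A_1\times\dots\times A_k\subseteq[m]^k$. Its VC-dimension lies between $m$ and $km$.

**Theorem 12.** *The class $\mathcal P$ has a tester with $O_k(\epsilon^{-2})$ labels and $\mathcal H_D=\mathcal P$.*

*On the other hand, let $m$ be large, $M\ge m$ and $\epsilon=2^{-k-3}$. Let $t=\lfloor c_km(m/M)^{2/(k-2)}\rfloor$ for a suitable $c_k>0$, and suppose $t\ge2$. Any algorithm satisfying (1) with $\mathcal H_D$ of VC-dimension at most $M$ needs more than $t$ labels, even if it is adaptive and knows $D$.*

With $M=O(m)$, the lower bound is linear in the VC-dimension. For $k\ge4$, even $M=m^{k/4}$ requires $\Omega(\sqrt m)$ labels.

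*Proof.* The tester samples $O(1/\epsilon)$ points $x$. For each $x$ and each coordinate $i$, it samples $O(k\log k/\epsilon)$ points from $D$ conditioned on agreeing with $x$ in coordinate $i$. It queries all these points, and rejects if some negative $x$ has a positive partner in every coordinate. A product set is never rejected.

For soundness, let $A_i$ contain the values $a$ with $\Pr[f(x)=1\mid x_i=a]\ge\epsilon/(2k)$. The positive points outside $\prod_iA_i$ have mass at most $\epsilon/2$. If $f$ is $\epsilon$-far from $\mathcal P$, the negative points inside have mass above $\epsilon/2$. With probability at least $2/3$, the tester finds one of them and its $k$ partners.

For the lower bound we use sparse parity equations, as in Bogdanov, Obata and Trevisan (2002). Draw $n=C_kM$ uniform points of $[m]^k$, and let $D$ be uniform on them. The probability that, in some set of $s$ of these points, no coordinate has a value occurring exactly once is at most
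$$\binom ns\big(2^s(s/m)^{s/2}\big)^k\le\big(e2^k(n/m)(s/m)^{k/2-1}\big)^s .$$
For small enough $c_k$, these bounds sum to at most $0.1$ over $2\le s\le t$.

Choose uniform functions $\sigma_i:[m]\to\{0,1\}$, and let $f_\sigma(x)=1\oplus\sigma_1(x_1)\oplus\dots\oplus\sigma_k(x_k)$. Outside the bad event above, any $t$ labels are independent and uniform.

The function $f_\sigma$ equals $1$ on the product set $\prod_i\sigma_i^{-1}(0)$. As $m$ grows, the mass of this set concentrates at $2^{-k}=8\epsilon$, and the mean of $f_\sigma$ concentrates at $1/2$. We can therefore fix the points, outside the bad event, so that $\mathrm{dist}_D(f_\sigma,\mathcal P)\le\frac12-6\epsilon$ with probability at least $0.95$.

By Sauer's lemma and Hoeffding's inequality, a uniform labeling has distance at least $\frac12-\epsilon$ from $\mathcal H_D$ with probability at least $0.99$. An algorithm satisfying (1) distinguishes these two cases, but any $t$ queries have the same answer distribution in both. ∎

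For testers with polylogarithmically many labels, we do not know whether the quasi-polynomial relaxation in Theorem 9 can be replaced by a polynomial whose degree depends on the family and on $\epsilon$.
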